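# Finding a Beneficial Merger in a Weighted Voting Game Is Easy for the Shapley–Shubik Index and $\mathrm{NP}^{\mathrm{PP}}$-Hard for the Probabilistic Banzhaf Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition in a weighted voting game benefits from merging if a single player holding its combined weight has more power than its members had in total. Rey and Rothe proved that testing a given coalition is PP-complete for both the Shapley–Shubik and the probabilistic Banzhaf index. We ask whether a game has any beneficial merger at all, and show that the two indices then behave very differently. For the probabilistic Banzhaf index, this problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, and it is PP-complete if at most $s$ players may merge, for each fixed $s\ge3$. Both results hold even for the simple majority quota. For the Shapley–Shubik index, every player who is not a dummy, has no veto, and cannot win alone belongs to a beneficial pair. A beneficial merger therefore exists unless the game is, up to dummies, a unanimity game or its dual. Whenever one exists, we find a beneficial pair in deterministic polynomial time. Finding a partner for a prescribed player of the above kind is polynomial-time Turing equivalent to approximate counting.

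## 1 Introduction

Parties in a parliament and shareholders of a company can pool their votes and act as one. In a weighted voting game, this replaces several players by a single player with their combined weight. Since power is not proportional to weight, the merger may raise or lower their joint power. Conditions for a gain have been studied by Haller [Hal94], Derks and Tijs [DT00], Felsenthal and Machover [FM02], and Flores et al. [FMT14], among others.

The complexity-theoretic study of merging has concentrated on the case where the coalition is part of the input. Aziz et al. [AP09, ABEP11] show that it is NP-hard to decide whether this coalition gains, for the Shapley–Shubik and the normalized Banzhaf index. Faliszewski and Hemaspaandra [FH09] give a PP upper bound for the former index. Rey and Rothe [RR14] prove PP-completeness, already for two players under the Shapley–Shubik index and for three under the probabilistic Banzhaf index.

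Manipulators, however, choose their partners, and a designer would like to know that *no* coalition gains. The reductions above address neither concern, since they control the gain of one coalition only. Indeed, Lasisi and Allan [LA12, LA13], who give pseudo-polynomial search algorithms for a restricted version of merging, report that beneficial mergers are easy to find in experiments. The closest hardness results we know of are due to Kaczmarek and Rothe [KR24]. They prove $\mathrm{NP}^{\mathrm{PP}}$-completeness, under both indices, for changing one player's power by adding players from a designated pool.

We determine the complexity of deciding whether a game has a beneficial merger. For the probabilistic Banzhaf index, the problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, and its restriction to triples is PP-complete. The main tool is a construction that preserves the beneficial mergers within a chosen set of players and eliminates all others, including those involving the players that the construction adds. It also shows that every finite family of sets of odd size at least three is the family of beneficial odd-size coalitions of some game.

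For the Shapley–Shubik index, the problem is in P. Aziz and Paterson [AP09] observe that merging does not help in unanimity games. We show that, up to dummies and duality, these are the only such games. In every other game a beneficial pair can be computed in polynomial time, although checking a given pair is PP-complete. Moreover, any player who is not a dummy, has no veto, and cannot win alone has a partner, and finding one is exactly as hard as approximate counting.

## 2 Preliminaries

A *weighted voting game* (WVG) $\mathcal G=(w_1,\dots,w_n;q)$ has players $N=\{1,\dots,n\}$, nonnegative integer weights, and an integer quota with $0<q\le w(N)$, where $w(C)=\sum_{i\in C}w_i$. All numbers are given in binary. A coalition $C$ *wins*, written $v(C)=1$, if $w(C)\ge q$. Otherwise it *loses*, and $v(C)=0$. We call $\mathcal G$ a *majority game* if $w(N)$ is odd and $q=(w(N)+1)/2$.

Player $i$ is *pivotal* for $C\subseteq N\setminus\{i\}$ if $C$ loses and $C\cup\{i\}$ wins. She is a *dummy* if she is never pivotal, a *veto player* if $N\setminus\{i\}$ loses, and a *passer* if $\{i\}$ wins. We call her *ordinary* if she is none of these. The *probabilistic Banzhaf index* [DS79] and the *Shapley–Shubik index* [SS54] are
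$$\mathrm{Banzhaf}(\mathcal G,i)=\frac1{2^{n-1}}\sum_{C\subseteq N\setminus\{i\}}\bigl(v(C\cup\{i\})-v(C)\bigr),$$
$$\mathrm{ShapleyShubik}(\mathcal G,i)=\sum_{C\subseteq N\setminus\{i\}}\frac{\|C\|!\,(n-1-\|C\|)!}{n!}\bigl(v(C\cup\{i\})-v(C)\bigr).$$
The latter is the probability that $i$ is pivotal for her predecessors in a uniformly random ordering of $N$. Within a game, these probabilities sum to one and are monotone in the weights.

For a nonempty coalition $S$, the game $\mathcal G_{\&S}$ is obtained by replacing $S$ with a single player of weight $w(S)$, who is listed first. The *gain* of $S$ under a power index PI is
$$\mathrm{PI}(\mathcal G_{\&S},1)-\sum_{i\in S}\mathrm{PI}(\mathcal G,i),$$
and $S$ is *beneficial* if its gain is positive. We study the following problem.

> **PI-ExistsMerge**
>
> **Given:** A WVG $\mathcal G$.
>
> **Question:** Does $\mathcal G$ have a beneficial coalition under PI?

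For a fixed integer $s$, the problem **PI-$s$-ExistsMerge** asks for a beneficial coalition with at most $s$ members.

We use the following facts from complexity theory. The problem MajSat asks whether more than half of all assignments satisfy a given formula. It is complete for PP [Gil77], a class closed under polynomial-time truth-table reductions [FR96]. The problem E-MajSat asks, given a formula $\psi(x,y)$, whether some assignment to $x$ leaves a formula in MajSat. It is complete for $\mathrm{NP}^{\mathrm{PP}}$ [LGM98]. Completeness refers to polynomial-time many-one reductions. For both indices, testing whether a given coalition is beneficial is in PP [RR14].

## 3 The Complexity of Finding a Beneficial Merger

We first prove the hardness results for the probabilistic Banzhaf index and then turn to the Shapley–Shubik index.

### 3.1 The Probabilistic Banzhaf Power Index

Write $\Gamma_{\mathcal G}(S)$ for the gain of $S$ under this index. In a majority game, encode coalitions by uniformly random vectors $x\in\{-1,1\}^N$. The outcome is then $f(x)=\operatorname{sgn}\sum_jw_jx_j$. Let $\chi_T(x)=\prod_{j\in T}x_j$ and $\hat f(T)=\mathbb E[f\chi_T]$.

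As is well known, the index of player $j$ is $\hat f(\{j\})$ (see [OD14]). The index of the merged player is half the difference between the expectations of $f$ with all of $S$ set to $1$ and with all of $S$ set to $-1$. This is the sum of $\hat f(T)$ over the subsets $T\subseteq S$ of odd size. If $\mathcal O(S)$ denotes the family of subsets of $S$ of odd size at least three, we obtain
$$\Gamma_{\mathcal G}(S)=\sum_{T\in\mathcal O(S)}\hat f(T).\tag{1}$$
In particular, coalitions with at most two members have gain zero (cf. [Leh88]).

Our reduction has two stages. Lemma 3.2 prescribes the gains of the subsets of a set $A$ of players, and Lemma 3.4 ensures that no other coalition is beneficial. We start with a version of the standard parsimonious reduction to SubsetSum.

**Lemma 3.1.** *Given a Boolean circuit $R(t,y)$, where $t$ is a $k$-bit number and $k\ge0$, one can compute in polynomial time nonnegative integers $u_1,\dots,u_r,b$ such that, for each $0\le t<2^k$, exactly $\|\{y\mid R(t,y)=1\}\|$ subsequences of $(u_1,\dots,u_r)$ sum to $b-t$.*

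**Proof.** Rewrite $R$ as a circuit of NAND gates whose inputs are $y$ and the bits $t'_1,\dots,t'_k$ of $2^k-1-t$. Introduce a 0/1 variable for each input and each gate, and a 0/1 slack variable for each gate. For a gate with inputs $\alpha,\beta$, output $o$, and slack $s$, impose
$$\alpha+\beta+2o+s=3.$$
This forces $o$ to be correct and determines $s$. Require also that the output of the circuit equal $1$.

The coefficients in each equation sum to at most five. Multiplying the equations by distinct powers of six and adding them therefore gives one equivalent equation. Multiply it by $2^k$ and add the equation $\sum_j2^{j-1}t'_j=2^k-1-t$. Both sides of the latter lie in $[0,2^k)$, so the result is equivalent to the whole system. Take its coefficients as the $u_e$. Its right-hand side has the form $b-t$. ∎

Let $A=\{1,\dots,k\}$. A *signed circuit* for an integer-valued function $\gamma$ on the subsets of $A$ is a Boolean circuit $D(T,y)$ whose output encodes a value in $\{-1,0,1\}$ and that satisfies $\gamma(T)=\sum_yD(T,y)$.

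**Lemma 3.2.** *Given a signed circuit for $\gamma$, one can construct in polynomial time a majority game $\mathcal H$ that contains the players of $A$, with positive weights, such that for some $c>0$,*
$$\Gamma_{\mathcal H}(S)=c\sum_{T\in\mathcal O(S)}\gamma(T)\qquad\text{for all nonempty }S\subseteq A.$$

**Proof.** Identify $x\in\{-1,1\}^k$ with the number $t(x)=\sum_{j:x_j=1}2^{j-1}$, and let $x^t$ be the vector with number $t$. Define $g(t)=\sum_T\gamma(T)\chi_T(x^t)$. For $1\le t<2^k$, let
$$F(t)=\sum_{T,y}\Bigl(2+D(T,y)\bigl(\chi_T(x^t)-\chi_T(x^{t-1})\bigr)\Bigr)=\kappa+g(t)-g(t-1),$$
where $\kappa$ does not depend on $t$. Each summand lies in $\{0,\dots,4\}$. Thus $F(t)$ counts the triples $(T,y,a)$ such that $a\in\{1,2,3,4\}$ is at most the summand for $(T,y)$. Lemma 3.1 gives $u_1,\dots,u_r,b$ such that exactly $F(t)$ subsequences sum to $b-t$. By telescoping, the number of subsequences with sum at least $b-t$ is $\kappa'+\kappa t+g(t)$ for $0\le t<2^k$, where $\kappa'$ is another constant.

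For $x'\in\{-1,1\}^r$, let $\sigma(x,x')$ be $1$ if $t(x)+\sum_{e:x'_e=1}u_e\ge b$, and $-1$ otherwise. Its average over $x'$ is $2^{1-r}g(t(x))$ plus an affine function of $x$. Hence $\hat\sigma(T)=2^{1-r}\gamma(T)$ for all $T\in\mathcal O(A)$.

It remains to center the quota. Put
$$X=\sum_j2^{j-1}x_j+\sum_eu_ex'_e,\qquad d=2^k+\sum_eu_e-2b.$$
Then $X+d$ is odd and $\sigma=\operatorname{sgn}(X+d)$. Let $\mathcal H$ be the majority game with weights $2^{j-1}$ for $j\in A$ and further weights $u_1,\dots,u_r,|d|$. Averaging its outcome over the last player's vote gives
$$\tfrac12\bigl(\operatorname{sgn}(X+d)+\operatorname{sgn}(X-d)\bigr)=\tfrac12\bigl(\sigma(x,x')-\sigma(-x,-x')\bigr).$$
This function has the same Fourier coefficients as $\sigma$ on sets of odd size. The claim follows from (1). ∎

The second stage uses an integral formula for the gain. For every integer $p\ge0$,
$$\frac{\sin((2p+1)\theta)}{\sin\theta}=1+2\sum_{c=1}^p\cos(2c\theta).\tag{2}$$
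Thus $\operatorname{sgn}X=\frac2\pi\int_0^{\pi/2}\frac{\sin(X\theta)}{\sin\theta}\,d\theta$ for odd $X$. Let $\Phi_R(\theta)=\prod_{j\in R}\cos(w_j\theta)$. Taking expectations, we find that in a majority game
$$\mathrm{Banzhaf}(\mathcal G,j)=\frac2\pi\int_0^{\pi/2}\frac{\sin(w_j\theta)\,\Phi_{N\setminus\{j\}}(\theta)}{\sin\theta}\,d\theta.\tag{3}$$
Since $\mathcal G_{\&S}$ is again a majority game, it follows that
$$\Gamma_{\mathcal G}(S)=\frac2\pi\int_0^{\pi/2}\frac{Q_S(\theta)\,\Phi_{N\setminus S}(\theta)}{\sin\theta}\,d\theta,\tag{4}$$
where
$$Q_S(\theta)=\sin(w(S)\theta)-\sum_{j\in S}\sin(w_j\theta)\,\Phi_{S\setminus\{j\}}(\theta).$$
The next lemma shows that small values of $\theta$ always count against merging.

**Lemma 3.3.** *Let $\theta\ge0$ and $\sum_{j\in S}(w_j\theta)^2\le1$. Then*
$$-(w(S)\theta)^3/6\le Q_S(\theta)\le0.$$
*If, in addition, $w(S)\theta\le1$ and $a,b,c\in S$ are distinct, then $Q_S(\theta)\le-w_aw_bw_c\theta^3/4$.*

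**Proof.** Put $y_j=w_j\theta$ and $Y=w(S)\theta$. For every $T\subseteq S$, we have $\Phi_T\ge1-\frac12\sum_{j\in T}y_j^2\ge\frac12$. The sum subtracted in the definition of $Q_S$ is at most $Y$, and $\sin Y\ge Y-Y^3/6$. This gives the lower bound.

The subtracted sum also equals $\Phi_S\sum_{j\in S}\tan y_j$, which is at least $Y/2$. So $Q_S\le0$ if $Y\ge2$.

Suppose that $Y<2$. For $T\subseteq S$, the product $\Phi_T$ is the average of $\cos(\sum_{j\in T}\pm y_j)$ over all choices of signs. Hence $\Phi_T\ge\cos(w(T)\theta)$. For $j\in S\setminus T$, the addition formula now gives
$$Q_{T\cup\{j\}}=\cos y_j\cdot Q_T+\sin y_j\cdot\bigl(\cos(w(T)\theta)-\Phi_T\bigr)\le\cos y_j\cdot Q_T.$$
Starting from $Q_\emptyset=0$ yields $Q_S\le0$. Starting from $Q_{\{a,b,c\}}=-\sin y_a\sin y_b\sin y_c$ yields $Q_S\le-\frac12(\sin1)^3y_ay_by_c\le-y_ay_by_c/4$. ∎

We can now give the main construction. It adds many heavy players, so that only short arcs around the multiples of $\pi/m$ matter in (4), for a suitable $m$. Such decompositions into arcs are familiar from the circle method for dense subset sums (see [AF88]). The arc at zero imposes a loss on every merger of at least three players. The other arcs reproduce a scaled copy of the gains in the original game. We choose the scale so that this copy can outweigh the loss only for subsets of $A$.

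**Lemma 3.4.** *Given a majority game $\mathcal H$ and a set $A$ of its players, all of positive weight, one can construct in polynomial time a majority game $\mathcal G$ containing the players of $A$ such that a coalition is beneficial in $\mathcal G$ if and only if it is a subset of $A$ that is beneficial in $\mathcal H$.*

**Proof.** Let $\mathcal H$ have $h$ players with weights $u_j$ and total weight $U$, and let $E$ be the set of its players outside $A$. Choose the least $\ell\ge\max(h,\ell_0)$ with $2^\ell-1>U$, where $\ell_0$ is a sufficiently large absolute constant. Put
$$z=2^\ell,\qquad m=z-1,\qquad P=mz^{18},\qquad M=mz^{26}.$$
The majority game $\mathcal G$ has the following players:

- each $j\in A$, with weight $u_j$;
- each $e\in E$, with weight $P+u_e$;
- fifty *blocks*, each consisting of $\ell$ players with weights $P+2^t$, $0\le t<\ell$;
- the *heavy* players, namely $2\ell^6$ players of weight $M$ and, for each $0\le t\le26\ell$, another $2\ell^6$ players of weight $M+2^tm$.

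There are $n=\Theta(\ell^7)$ players, and the heavy weights lie in $[M,2M]$. The total weight $W$ has the parity of $U$, so it is odd, and $\ell^6M\le W\le2nM$. The construction takes polynomial time.

We write $X\lesssim Y$ if $X\le\ell^cY$ for an absolute constant $c$, and $\tilde O(Y)$ for a term whose absolute value is $\lesssim Y$. By the choice of $\ell_0$, a factor of $z$ outweighs all powers of $\ell$ that occur below.

Let $\delta=1/(\ell^2M)$ and $\theta_a=\pi a/m$. The *main arc* is $[0,\delta]$, and the *side arcs* are $[\theta_a-\delta,\theta_a+\delta]$ for $1\le a\le(m-1)/2$. These are disjoint subintervals of $[0,\pi/2]$. Call a coalition *small* if it contains at most $\ell^4/8$ heavy players. The first two steps apply to (3), and to (4) for small $S$.

*Step 1: Outside the arcs.* Suppose that $\theta$ lies on no arc. The distance $\rho$ from $m\theta$ to $\pi\mathbb Z$ then exceeds $m\delta=z^{-26}\ell^{-2}$. Let $t\ge0$ be least with $2^t\rho>\ell^{-2}$. Then $t\le26\ell$ and $2^t\rho\le\pi/2$, so $2^tm\theta$ has distance more than $\ell^{-2}$ from $\pi\mathbb Z$. Consequently, for one of the weights $w\in\{M,M+2^tm\}$, the distance from $w\theta$ to $\pi\mathbb Z$ exceeds $1/(2\ell^2)$.

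At least $\ell^6$ players of this weight occur in the product $\Phi$ in the integrand. Since $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, we have $|\Phi|\le e^{-\ell^2/8}$. The rest of the integrand is at most $\pi W$ in absolute value, because $|Q_S(\theta)|\le2W\theta$ and $\sin\theta\ge2\theta/\pi$. Hence this region contributes $O(z^{-100})$.

*Step 2: Bounds on the side arcs.* The side arcs have total length at most $z^{-26}$, and $1/\sin\theta\le z$ on them. As $|Q_S|\le n+1$, they contribute $\tilde O(z^{-25})$.

Let $B(\theta)$ be the product of the cosines of one block. Since $P\theta_a\in2\pi\mathbb Z$ and $z\theta_a=\theta_a+\pi a$,
$$B(\theta_a)=\prod_{t=0}^{\ell-1}\cos(2^t\theta_a)=\frac{\sin(z\theta_a)}{z\sin\theta_a}=\pm\frac1z.$$
Within a side arc, $B$ differs from this value by at most $2\ell P\delta\le z^{-8}$. Thus, on the side arcs,
$$|B(\theta)|=z^{-1}\bigl(1+O(z^{-7})\bigr).\tag{5}$$
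If $\|S\setminus A\|\le2$, at least 48 blocks are disjoint from $S$. In that case, the side arcs contribute only $\tilde O(z^{-73})$ to (4).

*Step 3: Coalitions that are not small.* Let $j$ be heavy. The integrand of (3) is nonnegative on the main arc. For $\theta\le1/(2M\sqrt n)\le\delta$, we have $\Phi_{N\setminus\{j\}}\ge1/2$ and $\sin(w_j\theta)/\sin\theta\ge M/2$. Together with Steps 1 and 2, this gives
$$\mathrm{Banzhaf}(\mathcal G,j)\ge\frac1{4\pi\sqrt n}+\tilde O(z^{-25})=\Omega(\ell^{-7/2}).$$
More than $\ell^4/8$ heavy players therefore have total power greater than one. A merged player has power at most one, so only small coalitions can be beneficial.

*Step 4: Small coalitions not contained in $A$.* From now on, let $S$ be small. By (1), we may assume that $\|S\|\ge3$. On the main arc,
$$\sum_{j\in S}(w_j\theta)^2\le\frac{\ell^4}8\Bigl(\frac2{\ell^2}\Bigr)^2+n(2P\delta)^2\le1$$
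and $\Phi_{N\setminus S}>0$. By Lemma 3.3, the integrand of (4) is nonpositive there. Denote the contribution of the main arc by $-\mu(S)$.

Let $\omega$ be the product of the three largest weights in $S$. For $\theta\le1/W$, we have $\Phi_{N\setminus S}\ge1/2$, so Lemma 3.3 bounds the integrand from above by $-\omega\theta^2/8$. Hence
$$\mu(S)\ge\frac{\omega}{12\pi W^3}\gtrsim\omega z^{-81}.\tag{6}$$
If $\|S\setminus A\|\ge3$, then $\omega\ge P^3$ and $\mu(S)\gtrsim z^{-24}$, while the rest of the integral is $\tilde O(z^{-25})$. If $\|S\setminus A\|\in\{1,2\}$, then $\omega\ge P$ and $\mu(S)\gtrsim z^{-62}$, while the rest is $\tilde O(z^{-73})$. In both cases, $\Gamma_{\mathcal G}(S)<0$.

*Step 5: Subsets of $A$.* Let $S\subseteq A$. Since $w(S)<z$, Lemma 3.3 gives $\mu(S)=O(z^3\delta^3)$. Together with (6),
$$z^{-81}\lesssim\mu(S)\lesssim z^{-78}.\tag{7}$$

We now evaluate the side arcs more precisely. The integrand of (4) is $\Psi\cdot B^{50}\cdot\Phi_{\mathrm{heavy}}$, where $\Phi_{\mathrm{heavy}}$ is the product over the heavy players and
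$$\Psi(\theta)=Q_S(\theta)\,\Phi_{(A\setminus S)\cup E}(\theta)/\sin\theta.$$
Let $\Psi_{\mathcal H}$ be the same expression with the weights of $\mathcal H$. This is the integrand of (4) for $\mathcal H$, and $\Psi(\theta_a)=\Psi_{\mathcal H}(\theta_a)$ because $P\theta_a\in2\pi\mathbb Z$.

On the side arcs, $|\Psi|\lesssim z$ and $|\Psi'|\lesssim Pz+z^2\lesssim z^{20}$. Using $\delta\lesssim z^{-27}$ and (5), we obtain on the arc around $\theta_a$
$$\Psi(\theta)B(\theta)^{50}=z^{-50}\Psi_{\mathcal H}(\theta_a)+\tilde O(z^{-56}).$$
Every heavy weight is a multiple of $m$ and occurs an even number of times. Therefore $\Phi_{\mathrm{heavy}}(\theta_a+\xi)=\Phi_{\mathrm{heavy}}(\xi)$. Put $J=\int_{-\delta}^{\delta}\Phi_{\mathrm{heavy}}(\xi)\,d\xi$. The integrand here is positive, and at least $1/2$ for $|\xi|\le1/W$, so $J\ge1/W$. The side arcs thus contribute
$$\frac2\pi\,Jz^{-50}\sum_{a=1}^{(m-1)/2}\Psi_{\mathcal H}(\theta_a)+\tilde O(z^{-82}).\tag{8}$$

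By the derivation of (4), $\Psi_{\mathcal H}$ is a linear combination of functions $\sin(X\theta)/\sin\theta$ with $X$ odd and $|X|\le U<m$. By (2), it is a linear combination of the functions $\cos(2c\theta)$ with $0\le c<m$. By (4), its constant term is $\Gamma_{\mathcal H}(S)$. It follows that
$$\sum_{a=0}^{m-1}\Psi_{\mathcal H}(\theta_a)=m\,\Gamma_{\mathcal H}(S).$$
Moreover, $\Psi_{\mathcal H}(0)=0$ by Lemma 3.3, and $\Psi_{\mathcal H}(\theta_{m-a})=\Psi_{\mathcal H}(\theta_a)$. The sum in (8) therefore equals $\frac m2\Gamma_{\mathcal H}(S)$. Altogether,
$$\Gamma_{\mathcal G}(S)=\lambda\,\Gamma_{\mathcal H}(S)-\mu(S)+\tilde O(z^{-82}),\qquad\text{where }\lambda=\frac{mJ}{\pi z^{50}}\gtrsim z^{-76}.$$
If $\Gamma_{\mathcal H}(S)\le0$, the lower bound in (7) gives $\Gamma_{\mathcal G}(S)<0$. Otherwise, $\Gamma_{\mathcal H}(S)$ is a positive integer multiple of $2^{1-h}$, so it is at least $1/z$. Then $\lambda\Gamma_{\mathcal H}(S)\gtrsim z^{-77}$, and the upper bound in (7) gives $\Gamma_{\mathcal G}(S)>0$. ∎

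The two stages together yield the main theorem of this subsection.

**Theorem 3.5.** *Banzhaf-ExistsMerge is $\mathrm{NP}^{\mathrm{PP}}$-complete, and Banzhaf-$s$-ExistsMerge is PP-complete for each fixed $s\ge3$. Both statements hold even for majority games.*

**Proof.** For membership in $\mathrm{NP}^{\mathrm{PP}}$, guess a coalition and test it with one oracle query. For fixed $s$, the problem is a disjunction of polynomially many PP queries and hence is in PP.

For hardness, let $\psi(x,y)$ be an instance of E-MajSat with $x=(x_1,\dots,x_d)$. After adding unused variables, $d$ is odd and at least three. Let $A=\{1,\dots,2d\}$, and for $x\in\{0,1\}^d$ let $T_x=\{2j-x_j\mid1\le j\le d\}$. Define
$$\gamma(T_x)=\|\{y\mid\psi(x,y)\}\|-\|\{y\mid\neg\psi(x,y)\}\|,$$
and let $\gamma$ vanish on all other sets. A signed circuit for $\gamma$ can be built from $\psi$ in polynomial time.

Lemmas 3.2 and 3.4 give a majority game in which $S$ is beneficial if and only if
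$$S\subseteq A\quad\text{and}\quad\sum_{x:\,T_x\subseteq S}\gamma(T_x)>0.$$
If some $\gamma(T_x)$ is positive, then $T_x$ is beneficial. Otherwise no coalition is. This proves $\mathrm{NP}^{\mathrm{PP}}$-hardness.

For fixed $s\ge3$, reduce from MajSat. Take $A=\{1,2,3\}$, and let $\gamma(A)$ be the number of satisfying assignments minus the number of falsifying ones. Only $A$ can be beneficial, and it is beneficial exactly if $\gamma(A)>0$. ∎

Knowing that a beneficial merger exists does not make it easy to find one.

**Corollary 3.6.** *Under the probabilistic Banzhaf index, finding a beneficial coalition is PP-hard under Turing reductions, even in majority games in which a given player is promised to belong to a beneficial triple.*

**Proof.** Let $g$ be the number of satisfying minus the number of falsifying assignments of a formula. Apply Lemmas 3.2 and 3.4 with $A=\{1,\dots,5\}$, $\gamma(\{1,2,3\})=2g-1$, $\gamma(\{1,4,5\})=1-2g$, and $\gamma=0$ elsewhere. Exactly one of these two triples is beneficial. Every beneficial coalition contains that triple and not the other, so it reveals whether $g>0$. ∎

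The construction also shows that beneficial coalitions of odd size can form any pattern.

**Theorem 3.7.** *For every finite set $A$ and every family $\mathcal F\subseteq\mathcal O(A)$, there is a majority game containing the players of $A$ whose beneficial coalitions of odd size, under the probabilistic Banzhaf index, are exactly the members of $\mathcal F$.*

**Proof.** Define integers $\gamma(S)$ for $S\in\mathcal O(A)$, in order of increasing size, so that $\sum_{T\in\mathcal O(S)}\gamma(T)$ is $1$ if $S\in\mathcal F$ and $-1$ otherwise. Let $\gamma$ vanish elsewhere. Every integer-valued function has a signed circuit, so Lemmas 3.2 and 3.4 apply. ∎

The theorem does not extend to arbitrary families of sets of size at least three. By (1), the gain of four players is the sum of the gains of the four triples among them.

### 3.2 The Shapley–Shubik Power Index

Write $\varphi_i=\mathrm{ShapleyShubik}(\mathcal G,i)$, and let $\Delta(i,j)$ be the gain of $\{i,j\}$ under this index. Here no construction like that of Lemma 3.4 is possible, because the gains of the pairs containing a given player have a prescribed sum. The identity below is a rearrangement of the standard recursion for the Shapley value. For other relations between this value and pairwise mergers, see McQuillin and Sugden [MS18].

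**Lemma 3.8.** *For every player $i$ of a WVG,*
$$\sum_{j\ne i}\Delta(i,j)=2\varphi_i-v(\{i\})-\bigl(1-v(N\setminus\{i\})\bigr).$$

**Proof.** For any coalitional function $u$ with $u(\emptyset)=0$, let $\varphi_i(u)$ be its Shapley value, given by the same formula as the index. Let $v^{-i}$ be the restriction of $v$ to $N\setminus\{i\}$, and define $v^{+j}(C)=v(C\cup\{j\})-v(\{j\})$ on $N\setminus\{j\}$.

Split the merged player's marginal contribution $v(D\cup\{i,j\})-v(D)$ into that of $j$ to $D$ and that of $i$ to $D\cup\{j\}$. This gives
$$\mathrm{ShapleyShubik}(\mathcal G_{\&\{i,j\}},1)=\varphi_j(v^{-i})+\varphi_i(v^{+j}).$$
By efficiency, $\sum_{j\ne i}\varphi_j(v^{-i})=v(N\setminus\{i\})$. Conditioning on the first player of a random ordering gives
$$n\varphi_i=v(\{i\})+\sum_{j\ne i}\varphi_i(v^{+j}).$$
The indices of the $n-1$ merged players thus sum to $n\varphi_i-v(\{i\})+v(N\setminus\{i\})$. Subtracting $\sum_{j\ne i}(\varphi_i+\varphi_j)=(n-2)\varphi_i+1$ completes the proof. ∎

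Call a WVG *degenerate* if the set of veto players wins or the set of non-passers loses. Up to dummies, such a game is either a unanimity game or its dual, in which every single player wins.

**Theorem 3.9.** *Under the Shapley–Shubik index, every ordinary player $i$ has a partner $j$ with*
$$\Delta(i,j)\ge\frac{2\varphi_i}{n-1}>0.$$
*A nondegenerate WVG has a beneficial pair, and a degenerate WVG has no beneficial coalition. Hence ShapleyShubik-ExistsMerge is in P, and so is ShapleyShubik-$s$-ExistsMerge for each $s\ge2$.*

**Proof.** For an ordinary player, the sum in Lemma 3.8 is $2\varphi_i>0$. This proves the first claim.

If a game has both a passer and a veto player, they are the same player, and the game is degenerate. In any other game without ordinary players, either all non-dummies are veto players or all are passers, and again the game is degenerate. So a nondegenerate game has an ordinary player, and thus a beneficial pair.

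Now consider a degenerate game with $k$ non-dummies. A coalition containing $a\ge1$ of them has power $a/k$ before merging and $1/(k-a+1)\le a/k$ afterwards. A coalition of dummies has gain zero. Finally, degeneracy can be tested directly from the weights and the quota. ∎

The bound is attained when $n$ players have weight one and $1<q<n$, since then every pair gains $\frac2{n-1}-\frac2n$.

To find a partner, it suffices to estimate the gains. If $i$ is ordinary and each $\Delta(i,j)$ is known to within $\varphi_i/(2n)$, then a player $j$ with the largest estimate satisfies
$$\Delta(i,j)\ge\frac{2\varphi_i}{n-1}-\frac{\varphi_i}n>0.\tag{9}$$
The difficulty is that $\varphi_i$ may be exponentially small.

We use the known expression of the gain by second differences (cf. [DT00, RR14]). Let $p_d=d!\,(n-1-d)!/n!$. A coalition of size $d$ has coefficient $p_d+p_{d+1}$ in the merged player's index. Collecting terms gives
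$$\Delta(i,j)=\sum_{D\subseteq N\setminus\{i,j\}}c_{\|D\|}\Bigl(v(D\cup\{i,j\})-v(D\cup\{i\})-v(D\cup\{j\})+v(D)\Bigr),\tag{10}$$
where
$$c_d=p_d-p_{d+1}=\frac{d!\,(n-2-d)!\,(n-2-2d)}{n!}.$$

**Theorem 3.10.** *Given a nondegenerate WVG, a pair that is beneficial under the Shapley–Shubik index can be found in deterministic polynomial time.*

**Proof.** Replacing $q$ by $w(N)-q+1$ preserves all indices, before and after merging, and exchanges passers with veto players. A nondegenerate game does not have both, so we may assume that there are no passers.

Let $V$ be the possibly empty set of veto players, and let $i$ be a heaviest player outside $V$. Let $\tau=\sum_{j\notin V}\varphi_j$. Since an ordinary player exists, $0<\tau\le n\varphi_i$. In particular, $i$ is ordinary.

Let $\mathcal L$ be the family of losing coalitions that contain $V$. In indicator notation, $v(C)=[V\subseteq C]-[C\in\mathcal L]$. The first term cancels in (10), because $i\notin V$. Hence
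$$\Delta(i,j)=-\sum_{C\in\mathcal L}(-1)^{\|C\cap\{i,j\}\|}\,c_{\|C\setminus\{i,j\}\|}.\tag{11}$$
The term for $C$ has absolute value at most $n\binom n{\|C\|}^{-1}$.

The sum $\sum_{C\in\mathcal L}\binom n{\|C\|}^{-1}$ is the expected number of initial segments of a random ordering that belong to $\mathcal L$. There are at most $n$ such segments, and there are none unless the pivotal player lies outside $V$. The expectation is therefore at most $n\tau$. Consequently, the absolute values of the terms in (11) sum to at most $n^3\varphi_i$.

Group these terms by $\|C\|$ and $C\cap\{i,j\}$. By (9), it suffices to estimate the size of each group with relative error $\varepsilon=1/(2n^4)$. Unless a group is empty because it excludes a veto player, its size is the number of subsets of $N\setminus(V\cup\{i,j\})$ that have a given cardinality and at most a given weight.

Such numbers can be approximated by the rounding technique of Gopalan et al. [GKM+11] for counting knapsack solutions. We give the version needed here. Let $F_{t,d}(b)$ count the $d$-element subsets of the first $t$ of these players that have weight at most $b$. Then
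$$F_{t,d}(b)=F_{t-1,d}(b)+F_{t-1,d-1}(b-w_t).$$
Evaluate this recurrence, rounding all values down to their $L$ leading binary digits after each step. Each resulting function of $b$ is nondecreasing and takes at most $(n+1)2^L$ values. It can be stored, shifted, and added as a list of breakpoints. The total relative error is at most $n2^{1-L}$, so $2^L=O(n/\varepsilon)$ suffices, and the running time is polynomial. ∎

This algorithm chooses the player $i$ itself. A manipulator, however, wants a merger that includes her.

> **FindPartner**
>
> **Given:** A WVG and a player $i$ who is promised to be ordinary.
>
> **Task:** Output a player $j\ne i$ with $\Delta(i,j)>0$.

By Theorem 3.9, a solution always exists. We compare this problem with the following one.

> **ApproxCount**
>
> **Given:** A Boolean circuit and a positive integer $1/\varepsilon$ in unary.
>
> **Task:** Output the number of satisfying assignments, up to relative error $\varepsilon$.

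In reductions between these problems, the oracle may return any valid answer.

**Theorem 3.11.** *FindPartner and ApproxCount are equivalent under deterministic polynomial-time Turing reductions.*

**Proof.** We first reduce FindPartner to ApproxCount. By (10), $\Delta(i,j)$ is a sum over the coalitions $C$ for which $i$ is pivotal. Such a coalition contributes $c_{\|C\|-1}$ if $j\in C$, and $-c_{\|C\|}$ otherwise. Since $1/n\le p_d/p_{d+1}\le n$, its contribution has absolute value at most $np_{\|C\|}$. These bounds sum to $n\varphi_i$. Group the coalitions by their size and by whether they contain $j$, and estimate the size of each group with relative error $1/(2n^2)$. Then (9) yields a partner.

For the converse, we first show how to compare two circuits with $Z_0$ and $Z_1$ satisfying assignments, where $Z_0+Z_1>0$. One query to FindPartner will give an index $a\in\{0,1\}$ with
$$9Z_a>Z_{1-a}.\tag{12}$$

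Lemma 3.1 with $k=0$ gives SubsetSum instances with $Z_0$ and $Z_1$ solutions. Pad them to a common length $r\ge1$ with items that exceed their targets. In each instance $(u_1,\dots,u_r;b)$, replace $u_e$ by the two items $3^{e-1}$ and $3^{e-1}+3^ru_e$, and replace the target by $(3^r-1)/2+3^rb$. The lowest $r$ ternary digits force a solution to take exactly one item from each pair. Thus the number of solutions is preserved, and each solution has exactly $r$ items.

As in [RR14], we separate the two instances by scaling. Multiply the items and the target of the second by an integer greater than the sum of the items and the target of the first. Let $q_0$ and $q_1$ be the resulting targets. A subset of all $4r$ items now sums to $q_a$ if and only if it is a solution of instance $a$.

Choose $K$ greater than the sum of all items and both targets. Form a WVG with quota $K+1$ whose players are the $4r$ items, two *selectors* of weights $K-q_0$ and $K-q_1$, and a player $i$ of weight one. The selector of weight $K-q_a$ and the items of instance $a$ form *side* $a$.

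Player $i$ is pivotal exactly for the coalitions of other players that have weight $K$. Each consists of one selector and a solution from the same side. There are $Z_0+Z_1$ such coalitions, all of size $r+1$. Player $i$ loses alone, and the two selectors win without her, so she is ordinary.

Let $j$ be the partner returned by the oracle, and let $a$ be her side. She belongs to at most $Z_a$ of the above coalitions and is missing from at least $Z_{1-a}$. Since $n=4r+3$, both $c_r$ and $c_{r+1}$ are positive, and
$$0<\Delta(i,j)\le c_rZ_a-c_{r+1}Z_{1-a},\qquad\frac{c_{r+1}}{c_r}=\frac{(r+1)(2r-1)}{(3r+1)(2r+1)}\ge\frac19.$$
This proves (12).

Now let a circuit have $Z$ satisfying assignments. Add four unused inputs, and compare $Z_0=16Z$ with $Z_1=2^e$ for $e=0,1,2,\dots$, stopping at the first answer $a=1$. The answer $0$ implies $2^e<144Z$, so only linearly many queries are made. The answer $1$ implies $Z<2^e$. If we stop at $e=0$, then $Z=0$. Otherwise $Z<2^e<288Z$. Applying this procedure to the conjunction of $t=O(1/\varepsilon)$ independent copies of the circuit and taking the $t$-th root gives relative error $\varepsilon$. ∎

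**Corollary 3.12.** *FindPartner is NP-hard under Turing reductions. It is not PP-hard under such reductions unless the polynomial hierarchy collapses.*

**Proof.** An approximate count decides satisfiability. On the other hand, Stockmeyer [Sto85] shows that ApproxCount can be solved in deterministic polynomial time with a $\Sigma_2^p$ oracle. If FindPartner were PP-hard, Toda's theorem [Tod91] would give $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}\subseteq\mathrm P^{\Sigma_2^p}$. ∎

## 4 Conclusions and Open Questions

Testing a proposed merger is equally hard for the two indices, but deciding whether some merger is beneficial is $\mathrm{NP}^{\mathrm{PP}}$-complete for the probabilistic Banzhaf index and in P for the Shapley–Shubik index. For the latter, a beneficial pair can be computed efficiently whenever one exists, and an ordinary player needs only approximate counting to find her own partner.

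Several questions remain open. Lemma 3.8 does not guarantee a partner to a veto player or a passer. Deciding whether she has one is in PP, and we do not know whether it is PP-hard. We also leave open the existence problem for Shapley–Shubik mergers of exactly $s\ge3$ players, and for pairs under the normalized Banzhaf index. Finally, the positive gains in Lemma 3.4 are exponentially small. It would be interesting to determine the complexity of finding a Banzhaf merger when some coalition is promised to gain substantially.
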